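\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\newcommand{\F}{\mathcal F}
\newcommand{\Gen}{\mathcal L}
\newcommand{\Cop}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{PoARX Models Near the Unit Root:\\ How the Copula Governs Joint Forecasts and Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies multivariate Poisson autoregressions with exogenous covariates (PoARX) whose components are joined by a copula and lie at or near a unit root. We show that long-horizon joint forecasts depend on the copula only through its normal-scores correlation matrix. We then prove that the $n$-step probability of a fixed vector of counts has exact order $n^{-d/2}$ at the unit root, and that its stationary probability has exact order $\eps^{d/2}$ at distance $\eps$ from it. The effective dimension $d$ depends on that correlation matrix. At the unit root the process is recurrent if and only if $d\le2$, for any number of series and any lag orders. For two series the criterion is the sign of an explicit integral, and changing only the parameter of Frank's copula can turn a transient model into a recurrent one. The same integral decides whether two correlated squared Bessel processes can vanish simultaneously.
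\end{abstract}

\section{Introduction}

Poisson autoregressions are a standard tool for time series of counts. In the models of \citet{Ferland} and \citet{FRT}, the conditional mean is a linear function of past counts and past means, and \citet{Agosto} added exogenous covariates. \citet{HB} joined several such series by a copula to obtain the multivariate PoARX model. They addressed two questions about it: whether the joint process inherits the stability of its components, and what its predictive distributions are beyond the first step.

When the autoregressive coefficients of each component sum to less than one, the first question has a positive answer for every copula; see \citet{DT} for a general theorem and \citet{FSTD} for a related construction. The second question has been answered only for the margins, whose generating functions obey a recursion. Dependence has the longest time to accumulate when the series are persistent, and this situation arises in practice. In the models without covariates fitted by \citet{HB}, the coefficients sum to $0.998$ and $0.984$.

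A single series near a unit root is well understood. Transition probabilities of critical branching processes with immigration decay polynomially \citep{Pakes}, and square-root diffusions arise as limits of unstable integer-valued autoregressions \citep{BIP} and of first-order Poisson autoregressions \citep{BSC}. In several dimensions, the recurrence criteria of \citet{Adam} and \citet{Kersting} require a primitive mean matrix. There is then only one unit root, and the process escapes along a ray. In the PoARX model every component has its own unit root, so these criteria do not apply.

The closest precedent that we know comes from queueing. \citet{PW} showed that a centred bivariate Lindley process is recurrent exactly when its increments are non-negatively correlated. Their proof reverses time and uses the theory of random walks in cones \citep{DW}. Counts have state-dependent variance and a drift, and no such reduction to a random walk is available. Their limit is a system of squared Bessel processes. Joint zeros of these have been studied for independent components \citep{BBT} and for specially constructed correlations \citep{BP}, but we know of no criterion for driving Brownian motions with a general constant correlation.

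We answer both questions at and near the unit root. The answers involve one number, the effective dimension $d$. It gives the exact order of the joint predictive probabilities of small counts, and it decides recurrence, including the borderline case. Thus stability is \emph{not} inherited from the margins at the boundary of the stationarity region. Two recurrent series may or may not be jointly recurrent, depending on the copula.

Section~\ref{S:Model} sets out the model and approximates it by a diffusion at a polynomial rate. Section~\ref{S:Forecasting} contains the main theorem, on predictive probabilities. In Section~\ref{S:Recurrence} we classify recurrence and derive the explicit bivariate criterion. Examples follow in Section~\ref{S:Applications}, and open questions in Section~\ref{S:Conclusion}. The longer proofs are in the appendices.

\section{The multivariate PoARX model near the unit root}\label{S:Model}

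Throughout, $|\cdot|$ is the $\ell^1$ norm. The letters $c,C$ denote positive constants that may change from line to line. They never depend on time, on the initial state or on the parameter $\eps$ introduced below. We write $f\asymp g$ if $cg\le f\le Cg$.

\subsection{The model}

Let $F(\cdot;\lambda)$ be the Poisson distribution function, and let $U_t=(U_t^1,\dots,U_t^K)$ be i.i.d.\ with copula $\Cop$. For $j=1,\dots,K$, put
\begin{equation}\label{E:model}
\begin{gathered}
Y_t^j=F^{-1}(U_t^j;\lambda_t^j),\qquad w_t^j=\omega^j+\eta^j\cdot x_{t-1}^j,\\
\lambda_t^j=w_t^j+\sum_{l=1}^{p_j}\bigl\{(1-\eps_j)\alpha_l^jY_{t-l}^j+\beta_l^j\lambda_{t-l}^j\bigr\}.
\end{gathered}
\end{equation}
Given the past, $Y_t$ has Poisson margins joined by $\Cop$. This is the model of \citet{HB}, written so as to display the distance from the unit root. We take $\eps_j=\nu_j\eps$, where the $\nu_j\in(0,1]$ are fixed and $\eps\in[0,1/2]$.

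\paragraph{Assumption 1 (Unit root)} For each $j$, the coefficients $\alpha_l^j,\beta_l^j$ are non-negative, the numbers $\phi_l^j=\alpha_l^j+\beta_l^j$ sum to one, and $a_j=\sum_l\alpha_l^j>0$. Moreover $\phi_{p_j}^j>0$, and $\{l:\phi_l^j>0\}$ has greatest common divisor one.

\paragraph{Assumption 2 (Covariates)} We have $\omega^j>0$ and $\eta^j\cdot x_t^j\ge0$. The covariates $x_t$ are a function of $J_t$, where $(J_t)$ is an irreducible Markov chain on a finite set, independent of $(U_t)$.

\medskip
The model has a unit root in every component when $\eps=0$, and is stable when $\eps>0$. The chain $J$ may be periodic, so calendar indicators are covered. Let $\bar w_j$ be the stationary mean of $w_t^j$, and define
\[
m_j=\sum_l l\phi_l^j,\qquad \delta_j=\frac{4m_j\bar w_j}{a_j^2}.
\]
For a first-order model without covariates, $\delta_j=4\omega^j/(\alpha^j)^2$.

\subsection{Copulas}

Let $\Phi$ be the standard normal distribution function and $G_t^j=\Phi^{-1}(U_t^j)$. The \emph{normal-scores correlation matrix} of $\Cop$ is $R=(r_{ij})$, where $r_{ij}=\E G_t^iG_t^j$.

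\paragraph{Assumption 3 (Copula)} The matrix $R$ is positive definite.

\medskip
Assumptions 1--3 are in force from now on. We say that $\Cop$ has \emph{full support} if it gives positive mass to every open box. This implies Assumption~3, and it holds for Frank's copula and for non-singular Gaussian copulas.

\subsection{A state representation}

Fix a component and omit its index, except in $\eps_j$. Let $\xi_t(k)$ be the contribution to $\lambda_{t+k}$ of the lagged terms dated $t$ or earlier. With $\xi_t(p+1)=0$,
\[
\lambda_t=w_t+\xi_{t-1}(1),\qquad
\xi_t(k)=\xi_{t-1}(k+1)+(1-\eps_j)\alpha_kY_t+\beta_k\lambda_t\quad(1\le k\le p).
\]
Collecting all components, $\zeta_t=(\xi_t,J_t)$ is a time-homogeneous Markov chain, whose filtration we denote by $(\F_t)$. For given $(U_t,J_t)$, the variables $\xi_t$ and $Y_t$ are non-decreasing in $\xi_0$ and non-increasing in $\eps$. We refer to this as \emph{monotonicity}.

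The total $M_t=\sum_k\xi_t(k)$ satisfies
\begin{equation}\label{E:mass}
M_t-M_{t-1}=w_t+a(e_t-\eps_jY_t),\qquad e_t=Y_t-\lambda_t,\qquad \lambda_t\le w_t+M_{t-1}.
\end{equation}
Since $\sum_{k=1}^p\lambda_{t+k}\ge M_t$, we have $\E M_{t+p}\le(1-a\eps_j)\E M_t+C$. Put $Z_t^j=4m_jM_t^j/a_j^2$. Then, with $\bar p=\max_jp_j$,
\begin{equation}\label{E:mean}
\E|Z_t|\le(1-c\eps)^{\lfloor t/\bar p\rfloor}|Z_0|+C\min(t,1/\eps).
\end{equation}

\subsection{Diffusion approximation}

Let $W$ be a Brownian motion with covariance matrix $R$, and consider
\begin{equation}\label{E:sde}
dX_t^j=(\delta_j-\kappa_jX_t^j)\,dt+2\sqrt{X_t^j}\,dW_t^j,\qquad j=1,\dots,K,
\end{equation}
with $\kappa_j\ge0$. Each equation has a unique strong solution, which increases with its starting point and with its drift \citep[Chapters IX and XI]{RY}. Started at zero, $X_t^j$ has a gamma distribution with shape $\delta_j/2$. For bounded $\kappa_j$ and any starting point, it follows that
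\begin{equation}\label{E:gamma}
\Pr(X_t^j\le u)\le C(u/t)^{\delta_j/2},\qquad 0<t\le1.
\end{equation}

\begin{theorem}\label{T:approx}
Fix $A>0$. For every integer $N\ge1$ with $\eps N\le A$ and every initial state, the process \eqref{E:model} can be coupled with the solution of \eqref{E:sde} having $\kappa_j=N\eps_ja_j/m_j$ and $X_0=Z_0/N$, so that
\[
\E\Bigl|\frac{Z_N}{N}-X_1\Bigr|+\sum_{j=1}^K\E\Bigl|\frac{4m_j^2Y_N^j}{a_j^2N}-X_1^j\Bigr|\le C(1+|X_0|)N^{-c}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{A:approx}.\end{proof}

So the long-horizon joint predictive distribution depends on $\Cop$ only through $R$. For $K=1$ the limit is of the kind found by \citet{BSC}. The polynomial rate will be essential below.

Except in Appendix~\ref{A:approx}, $X$ will now denote the solution with $\kappa=0$, and $\Pr_z$ its law when $X_0=z$. Its components are squared Bessel processes of dimensions $\delta_j$. For $b>0$, the process $(bX_t)$ under $\Pr_z$ has the law of $(X_{bt})$ under $\Pr_{bz}$.

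\section{Forecasting}\label{S:Forecasting}

Theorem~\ref{T:approx} describes counts of the same order as the horizon. It does not determine the probability of a fixed outcome, such as all series being zero. That probability is what enters the log score, and it is the subject of our main result.

\begin{theorem}\label{T:main}
There is a number $d=d(\delta,R)\in(0,\infty)$ with the following properties, in which $N=\min(n,1/\eps)$.
\begin{enumerate}
\item[(a)] For all $z$ and all $t,u>0$, $\Pr_z(|X_t|\le u)\le C(u/t)^{d/2}$. If $|z|\le t$ and $u\le t$, then also $\Pr_z(|X_t|\le u)\ge c(u/t)^{d/2}$.
\item[(b)] For each $b\ge0$ there is $C$ such that, for all $n\ge1$ and all initial states,
\[
\Pr(|Y_n|\le b)\le CN^{-d/2}.
\]
\item[(c)] For each $A>0$ there are $b$, $c$ and $N_0$ such that, if $N\ge N_0$ and $|Z_0|\le AN$,
\[
\Pr(|Y_n|\le b)\ge cN^{-d/2}.
\]
If $\Cop$ has full support, the same lower bound holds for $\Pr(Y_n=y)$, for each $y\in\{0,1,\dots\}^K$, with $c$ depending on $y$.
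\item[(d)] For small $\eps>0$, every stationary solution satisfies the bounds in (b) and (c) with $N=1/\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{A:main}.\end{proof}

We call $d$ the \emph{effective dimension}. Under full support, the log score of the $n$-step forecast at a fixed outcome $y$ is
\[
\log\Pr(Y_n=y)=-\frac d2\log\min(n,1/\eps)+O(1).
\]
Joint zeros look like a lower-tail event, yet the tail behaviour of the copula has no effect on the exponent. A Frank copula and a Clayton copula with the same $R$ give the same $d$.

\section{Recurrence}\label{S:Recurrence}

\subsection{The general criterion}

\begin{theorem}\label{T:rec}
Let $\eps=0$, and take any initial state. If $d>2$, then $|Y_n|\to\infty$ almost surely. If $d\le2$, then $\liminf_n|Y_n|<\infty$ almost surely. If $d\le2$ and $\Cop$ has full support, then almost surely every $y\in\{0,1,\dots\}^K$ occurs infinitely often.
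\end{theorem}
\begin{proof}See Appendix~\ref{A:rec}.\end{proof}

We call the model \emph{transient} when $d>2$ and \emph{recurrent} when $d\le2$. For the diffusion we obtain a multivariate form of Feller's boundary condition.

\begin{corollary}\label{C:Feller}
From any starting point, $X$ has positive probability of visiting the origin at a positive time if and only if $d<2$.
\end{corollary}
\begin{proof}See Appendix~\ref{A:rec}.\end{proof}

\subsection{Properties of the effective dimension}

The generator of $X$ and its associated quadratic form are
\[
\Gen=\sum_j\delta_j\partial_j+2\sum_{i,j}r_{ij}\sqrt{z_iz_j}\,\partial_i\partial_j,\qquad
\Gamma(H)=2\sum_{i,j}r_{ij}\sqrt{z_iz_j}\,\partial_iH\,\partial_jH.
\]
The next lemma bounds $d$ by means of test functions. The use of homogeneous functions to study a corner goes back to \citet{VW}, for reflected Brownian motion.

\begin{lemma}\label{L:test}
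Let $H$ be twice continuously differentiable on $[0,\infty)^K\setminus\{0\}$, with $H(bz)=H(z)+\log b$ for all $b>0$. Then
\[
\inf\frac{\Gen H}{\Gamma(H)}\le\frac d2-1\le\sup\frac{\Gen H}{\Gamma(H)}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{A:dim}.\end{proof}

\begin{theorem}\label{T:dim}
Let $\Lambda_-$ and $\Lambda_+$ be the smallest and largest eigenvalues of $R$.
\begin{enumerate}
\item[(a)] We have $d\ge\max_j\delta_j$ and $|\delta|/\Lambda_+\le d\le|\delta|/\Lambda_-$. In particular, $d=|\delta|$ if $R$ is the identity.
\item[(b)] The number $d$ is non-decreasing in $\delta$ and non-increasing in the entries of $R$.
\item[(c)] If every $\delta_j=1$ and $\tau=\inf\{t:\max_jW_t^j>1\}$, then $\Pr(\tau>t)\asymp t^{-d/2}$ for $t\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{A:dim}.\end{proof}

Taking $K=1$ shows that the $j$th series, on its own, is recurrent exactly when $\delta_j\le2$.

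\subsection{The bivariate model}

Let $K=2$ and $r=r_{12}\in(-1,1)$. For $0<\theta<\pi/2$, put $D(\theta)=1-r\sin2\theta$ and
\[
\varpi(\theta)=(\sin\theta)^{\delta_1-1}(\cos\theta)^{\delta_2-1}D(\theta)^{1-(\delta_1+\delta_2)/2}
\exp\Bigl\{r(\delta_1-\delta_2)\int_0^\theta\frac{du}{D(u)}\Bigr\}.
\]

\begin{theorem}\label{T:biv}
The number $d-2$ is positive, zero or negative according to the sign of
\[
I(r)=\int_0^{\pi/2}(\delta_1+\delta_2-2-2r\sin2\theta)\,\varpi(\theta)\,d\theta.
\]
Hence the bivariate unit root model is recurrent if and only if $I(r)\le0$.
\end{theorem}
\begin{proof}See Appendix~\ref{A:dim}.\end{proof}

\begin{corollary}\label{C:phase}
If $\max(\delta_1,\delta_2)\ge2$, the bivariate unit root model is transient for every $r\in(-1,1)$. Otherwise there is $r^*\in[-1,1)$ such that it is recurrent exactly when $r\ge r^*$. The threshold $r^*$ has the sign of $\delta_1+\delta_2-2$, and it is the only zero of $I$ when $r^*>-1$. If $\delta_1=\delta_2$, then $r^*=-1$ if and only if their common value is at most $1/2$.
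\end{corollary}
\begin{proof}See Appendix~\ref{A:dim}.\end{proof}

\section{Applications}\label{S:Applications}

We illustrate the results with $\lambda_t^j=\omega+Y_{t-1}^j$, for which $\delta_j=4\omega$. The examples apply equally to any model with the same $\delta$ and $R$.

\subsection{Two series with Frank's copula}

Frank's family increases continuously and strictly with its parameter $\rho$, from the lower to the upper Fr\'echet bound \citep{Nelsen}. By Hoeffding's covariance formula, $r$ then increases from $-1$ to $1$, with $r=0$ at independence. A threshold $r^*>-1$ therefore corresponds to a unique critical value of $\rho$. Table~\ref{T:table} lists some cases. In every row each series is recurrent on its own.

\begin{table}[ht]
\centering
\caption{Joint recurrence of two series with $\lambda_t^j=\omega+Y_{t-1}^j$. The value $0.652$ is a numerical root of $I$.}\label{T:table}
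\begin{tabular}{|c c l|}
\hline
$\omega$ & $\delta_j$ & The pair is recurrent\\
\hline
$1/8$ & $1/2$ & for every $\rho$\\
$1/4$ & $1$ & exactly when $\rho\ge0$\\
$3/8$ & $3/2$ & exactly when $r\ge r^*\approx0.652$\\
$1/2$ & $2$ & for no $\rho$\\
\hline
\end{tabular}
\end{table}

When $\omega=1/4$, the time $\tau$ in Theorem~\ref{T:dim}(c) is the exit time of planar Brownian motion from a wedge of angle $\arccos(-r)$. Its tail exponent is known \citep{Spitzer}, and gives
\[
\Pr(Y_n^1=Y_n^2=0)\asymp n^{-\pi/(2\arccos(-r))}.
\]
This is the exponent that \citet{PW} found for the Lindley process. For $r=1/2$ the probability has order $n^{-3/4}$, while each marginal probability has order $n^{-1/2}$. Joining the two marginal $n$-step forecasts by the one-step Frank copula would give order $n^{-1}$. That shortcut is wrong by a power of the horizon.

\subsection{More than two series}

Keep $\omega=1/4$, and choose the $K$-dimensional Frank copula for which $r_{ij}=1/2$ whenever $i\ne j$. We can write $W^j=(B^j-B^0)/\sqrt2$ with independent standard Brownian motions $B^0,\dots,B^K$. Then $\tau$ is the time at which one of $K$ Brownian pursuers catches a Brownian prey. Its mean is infinite for $K\le3$ and finite for $K\ge4$ \citep{BG,LS,RT}. By Theorems~\ref{T:rec} and~\ref{T:dim}(c), three such series are jointly recurrent and four are not. Under independence, three are already transient. The example also suggests that no elementary formula for $d$ should be expected when $K\ge3$.

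\section{Conclusion}\label{S:Conclusion}

Near the unit root, the copula of a multivariate PoARX model acts through its normal-scores correlations. Together with the marginal indices $\delta_j$, these determine the long-horizon predictive distribution, the exact order of the probabilities of small counts, and whether the unit root model is recurrent. For two series the last question is settled by a single integral.

Our probability estimates hold up to constant factors, and we have not identified limiting constants. The constants depend on the lag structure, so the asymptotic regime may be remote for long seasonal lags such as those used by \citet{HB}. We have not treated singular $R$, cross-lagged effects, or components that approach the unit root at different rates. It would also be natural to replace the Poisson margins by the renewal count distributions that those authors propose, since their dispersion would alter $\delta$.

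\appendix

\section{Proof of Theorem~\ref{T:approx}}\label{A:approx}

We use the following result of \citet{Bonis}. For $\ell$ i.i.d.\ centred vectors with identity covariance, the quadratic Wasserstein distance between their normalised sum and the standard normal law is at most $C\ell^{-1/2}$. Here $C$ depends only on the dimension and a bound on the fourth moment.

For $\lambda\ge1$, a Poisson($\lambda$) variable is a sum of $\lceil\lambda\rceil$ i.i.d.\ Poisson variables with mean in $[1/2,1]$. The quantile coupling is optimal on the line, and $\lambda<1$ is trivial. Hence
\begin{equation}\label{E:quantile}
\E\bigl[(e_t^j-(\lambda_t^j)^{1/2}G_t^j)^2\mid\F_{t-1}\bigr]\le C.
\end{equation}

\paragraph{The coupling} Let $\ell=\lfloor\sqrt N\rfloor$, $h=\ell/N$ and $t_k=k\ell$. Block $k$ consists of the times $t_k<t\le t_{k+1}$, and $\sum_{(k)}$ denotes summation over it. Put $\Delta_kW=W_{(k+1)h}-W_{kh}$. Apply the cited result to $R^{-1/2}G_t$. It allows us to couple the $U_t$ of block $k$ with the increments of $W$ on $[kh,(k+1)h]$ so that
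\begin{equation}\label{E:block}
\E\Bigl|N^{-1/2}\sum\nolimits_{(k)}G_t-\Delta_kW\Bigr|^2\le Ch/\ell.
\end{equation}
We do this independently in different blocks and independently of $J$. Let $\mathcal G_k$ be generated by $J$ and the blocks before block $k$. All components are now coupled, so we may fix one and omit its index.

\paragraph{Moment bounds} Put $z_t=Z_t/N$ and $z=z_0$. Let $\tilde\lambda_t$ and $\tilde Y_t$ be $\lambda_t$ and $Y_t$ multiplied by $4m^2/(a^2N)$. By \eqref{E:mass}, for $s\le t\le N$,
\begin{equation}\label{E:moments}
\E z_t+\E\tilde\lambda_t+N^{-1}\E e_t^2\le C(1+z),\qquad
\E|z_t-z_s|\le C(1+z)\sqrt{(t-s)/N}.
\end{equation}
Write $v_t=e_t-\eps_jY_t$, and let $\xi_0(t)$, $\alpha_t$ and $\phi_t$ vanish for $t>p$. The intensity solves the renewal equation
\[
\lambda_t=f_t+\sum_{l<t}\phi_l\lambda_{t-l},\qquad f_t=w_t+\xi_0(t)+\sum_{l<t}\alpha_lv_{t-l}.
\]
Thus $\lambda_t=\sum_{s=1}^tq_{t-s}f_s$, where $(q_k)$ is the renewal sequence of $(\phi_l)$. Since $(\phi_l)$ is aperiodic with finite support, $q_k=1/m+O(\vartheta^k)$ for some $\vartheta\in(0,1)$. Also, by \eqref{E:mass},
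\[
\sum_{s\le t}f_s-M_{t-1}=w_t-\sum_{k>t}\xi_0(k)-\sum_{s<t}v_s\sum_{l>t-s}\alpha_l.
\]
Therefore $|\lambda_t-M_{t-1}/m|\le C(1+\vartheta^tM_0+\sum_{s<t}\vartheta^{t-s}|v_s|)$. As $\E|v_s|\le C(1+z)\sqrt N$, we find from \eqref{E:moments} that, for $t$ in block $k$,
\begin{equation}\label{E:close}
\E|\tilde\lambda_t-z_{t_k}|+\E|\tilde Y_t-z_{t_k}|\le C(1+z)(\vartheta^t+N^{-1/4}).
\end{equation}

\paragraph{Block increments} Equation~\eqref{E:mass} gives
\[
z_{t_{k+1}}-z_{t_k}=h(\delta-\kappa z_{t_k})+2\sqrt{z_{t_k}}\,\Delta_kW+\Xi_k+\Upsilon_k,
\]
where
\begin{align*}
\Xi_k&=\frac{4m}{a^2N}\sum\nolimits_{(k)}(w_t-\bar w)-\frac\kappa N\sum\nolimits_{(k)}(\tilde Y_t-z_{t_k}),\\
\Upsilon_k&=\frac{4m}{aN}\sum\nolimits_{(k)}(e_t-\sqrt{\lambda_t}\,G_t)
+\frac2{\sqrt N}\sum\nolimits_{(k)}\bigl(\tilde\lambda_t^{1/2}-z_{t_k}^{1/2}\bigr)G_t\\
&\qquad+2\sqrt{z_{t_k}}\Bigl(N^{-1/2}\sum\nolimits_{(k)}G_t-\Delta_kW\Bigr).
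\end{align*}
For a finite irreducible chain, $\E|\sum_{(k)}(w_t-\bar w)|\le C\sqrt\ell$. With \eqref{E:close}, this gives $\sum_k\E|\Xi_k|\le C(1+z)N^{-1/4}$.

Next, $\E(\Upsilon_k\mid\mathcal G_k)=0$, and the first two sums in $\Upsilon_k$ have orthogonal terms. Use \eqref{E:quantile}, \eqref{E:close} and \eqref{E:block} for the three parts respectively, together with $(\sqrt u-\sqrt v)^2\le|u-v|$. This gives $\sum_k\E\Upsilon_k^2\le C(1+z)N^{-1/4}$.

Since $\E|X_s-X_{kh}|\le C(1+z)\sqrt h$ within a block, $X_{kh}$ satisfies the same recursion, with remainders $\Xi_k',\Upsilon_k'$ obeying the same bounds. Hence $S_k=\sum_{i<k}(\Xi_i+\Upsilon_i-\Xi_i'-\Upsilon_i')$ satisfies
\[
\E|S_k|\le C(1+z)N^{-1/8}.
\]

\paragraph{Stability} We use a quantitative form of the argument of \citet{YW}. Put $D_k=z_{t_k}-X_{kh}$ and $\sigma_k=2(\sqrt{z_{t_k}}-\sqrt{X_{kh}})$. Define $V_0=0$ and
\[
dV_s=-\kappa D_k\,ds+\sigma_k\,dW_s,\qquad kh\le s\le(k+1)h,
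\]
so that $V_{kh}=D_k-S_k$. On this interval $|D_k|\le|V_s|+\Theta_s$, where $\Theta_s=|S_k|+|V_s-V_{kh}|$ has mean at most $C(1+z)N^{-1/8}$.

Let $f(v)=(v^2+b^2)^{1/2}$. Then $|f'|\le1$, $f''\le1/b$, $|v|f''(v)\le1$ and $v^2f''(v)\le b$. Also $\sigma_k^2\le4\min(|D_k|,D_k^2/X_{kh})$. Considering $\Theta_s\ge|V_s|$ and $\Theta_s<|V_s|$ separately, we obtain for any $u>0$
\[
\sigma_k^2f''(V_s)\le8\Theta_s/b+16b/u+8\cdot\mathbf 1\{X_{kh}<u\}.
\]
By \eqref{E:gamma}, $h\sum_k\Pr(X_{kh}<u)\le h+Cu^c$. Take $b=N^{-1/16}$ and $u=N^{-1/32}$. It\^o's formula, applied on each block conditionally on $\mathcal G_k$, yields
\[
\E|D_k|\le\E f(V_{kh})+\E|S_k|\le C(1+z)N^{-c}+\kappa h\sum_{i<k}\E|D_i|.
\]
As $\kappa\le A$, Gronwall's lemma gives $\E|D_k|\le C(1+z)N^{-c}$. The final incomplete block, and the replacement of $z_N$ by $\tilde Y_N$, are covered by \eqref{E:moments} and \eqref{E:close}.\qed

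\section{Proof of Theorem~\ref{T:main}}\label{A:main}

The idea is to follow the process through periods of lengths $2^k,2^{k-1},\dots$, halving the spatial scale each time. On every period it acts approximately as the operator
\[
Tf(z)=\E_{2z}f(X_1).
\]
The leading eigenvalue of $T$ determines $d$, and Theorem~\ref{T:approx} makes the errors summable. Put $s_0=\min_ja_j^2/(32Km_j)$ and $\psi(z)=e^{-s_0|z|}$.

\begin{lemma}\label{L:Laplace}
We have $T\psi\le\psi^{3/2}$. If $\eps N\le1/8$, then
\[
\E[\psi(Z_{t+N}/N)\mid\F_t]\le\psi\bigl(Z_t/(2N)\bigr)^{3/2}.
\]
\end{lemma}
\begin{proof}
Consider one component and $0<v\le1/(8N)$. By \eqref{E:mass},
\begin{align*}
\log\E[e^{-vM_{t+1}}\mid\F_t]
&=-v(M_t+w_{t+1})+\lambda_{t+1}\bigl(e^{-v(1-\eps_j)a}-1+va\bigr)\\
&\le-v(M_t+w_{t+1})+v(\eps+v)\lambda_{t+1}\le-v(1-\eps-v)M_t.
\end{align*}
Since $(1-\eps-v)^N\ge3/4$, iteration gives $\E[e^{-vM_{t+N}}\mid\F_t]\le e^{-3vM_t/4}$. Take $v=4Ks_0m_j/(a_j^2N)$ for component $j$, and combine the components by H\"older's inequality. The bound for $T$ follows in the same way from $\E_ze^{-vX_1^j}\le e^{-vz_j/(1+2v)}$, with $v=Ks_0\le1/32$.
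\end{proof}

\begin{lemma}\label{L:eigen}
There are $\mu>0$ and a strictly positive H\"older continuous function $g$ on $[0,\infty)^K$ such that $Tg=\mu g$ and $g\le C\psi^{3/2}$.
\end{lemma}
\begin{proof}
Let $f$ be continuous with $|f|\le1$. In the coordinates $y_j=\sqrt{z_j}>0$, the function $\E_zf(X_t)$ solves a parabolic equation with constant second-order coefficients $R/2$ and drift $(\delta_j-1)/(2y_j)$. Let $0<u\le1$, and apply the interior gradient estimate \citep{Friedman} on cylinders of radius $\sqrt u/2$. After rescaling these have uniformly bounded smooth coefficients. It follows that $z\mapsto\E_zf(X_{1/2})$ has Lipschitz constant at most $C/u$ on $[u,\infty)^K$.

Solutions driven by the same $W$ remain ordered in each coordinate, so their mean distance is constant in time. Conditioning at time $1/2$ and using \eqref{E:gamma}, we get
\[
|Tf(z)-Tf(z')|\le C\bigl(|z-z'|/u+u^{\min_j\delta_j/2}\bigr).
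\]
The choice $u=\min(1,|z-z'|^{1/2})$ gives a H\"older bound that is uniform in $f$.

Let $\mathcal B$ be the Banach space of continuous functions with finite norm $\sup|f|/\psi$. The image of its unit ball under $T$ is equicontinuous and dominated by $\psi^{3/2}$. So $T$ is compact on $\mathcal B$.

Almost surely $X_{1/2}$ lies in the open orthant, where the diffusion is elliptic. By the support theorem, $X_1$ therefore charges every open subset of the orthant. Thus $Tf>0$ everywhere if $f\ge0$ and $f\not\equiv0$. If such an $f$ has compact support, then $Tf\ge cf$, so the spectral radius $\mu$ is positive.

The Krein--Rutman theorem \citep[Section 19]{Deimling} states that, for a compact positive operator on a Banach space with a generating cone, a positive spectral radius is an eigenvalue with an eigenvector $g$ in the cone. The remaining properties follow from $g=Tg/\mu$.
\end{proof}

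Define $\gamma$ by $\mu=2^{-\gamma}$, and put $d=2\gamma$. Let $Q_k$ be the $2^k$-step transition operator of $\zeta_t$. For a function $f$ on the orthant, write $f_k(\zeta)=f(Z/2^k)$.

\begin{lemma}\label{L:iterate}
There are constants $C_0,c_0,C_2>0$ such that, with $\tau_l=C_0\{2^{-c_0l}+(\eps2^l)^{c_0}\}$, for all $0\le i\le k$ with $\eps2^k\le1/8$,
\begin{align}
Q_{k-1}\cdots Q_i\psi_i&\le C_2\mu^{k-i}\psi_k,\label{E:upper}\\
|Q_{k-1}\cdots Q_ig_i-\mu^{k-i}g_k|&\le C_2\mu^{k-i-1}\psi_k\sum_{l=i}^{k-1}\tau_l.\label{E:two}
\end{align}
Moreover, $T^k\psi\le C_2\mu^k\psi$ for all $k$.
\end{lemma}
\begin{proof}
Suppose that $\eps2^l\le1/8$, and apply Theorem~\ref{T:approx} with $N=2^l$. The solution of \eqref{E:sde} lies below the one with $\kappa=0$, and their means at time one differ by at most $C\eps2^l(1+|X_0|)$. Since $g$ is H\"older continuous,
\[
|Q_lg_l-\mu g_{l+1}|\le C\bigl\{(1+|Z|/2^l)(2^{-cl}+\eps2^l)\bigr\}^{c}.
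\]
By Lemma~\ref{L:Laplace}, the left side is also at most $C\psi_{l+1}^{3/2}$. The geometric mean of these bounds, with weights $1/6$ and $5/6$, gives
\begin{equation}\label{E:one}
|Q_lg_l-\mu g_{l+1}|\le\tau_l\psi_{l+1}.
\end{equation}
As $g$ is bounded below on compact sets, $\psi^{3/2}\le\mu\psi/2+C_1g$ for some $C_1$. Hence $Q_l\psi_l\le\mu\psi_{l+1}/2+C_1g_{l+1}$. For $u,v\ge0$, therefore,
\[
Q_l(ug_l+v\psi_l)\le u'g_{l+1}+v'\psi_{l+1},\qquad u'=\mu u+C_1v,\quad v'=\tau_lu+\mu v/2.
\]
With $C_3=2C_1/\mu$, we have $u'+C_3v'\le(\mu+C_3\tau_l)(u+C_3v)$. The sum of the $\tau_l$ over $\eps2^l\le1/8$ is bounded uniformly in $\eps$, and $g\le C\psi$. This proves \eqref{E:upper}. The same recursion with $\tau_l=0$ proves the bound on $T^k\psi$. Finally,
\[
Q_{k-1}\cdots Q_ig_i-\mu^{k-i}g_k=\sum_{l=i}^{k-1}\mu^{l-i}Q_{k-1}\cdots Q_{l+1}(Q_lg_l-\mu g_{l+1}),
\]
so \eqref{E:two} follows from \eqref{E:one} and \eqref{E:upper}.
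\end{proof}

\paragraph{Part (a)} By scaling, $T^kf(z)=\E_{2^kz}f(X_{2^k-1})$. We know that $T^k\psi\le C_2\mu^k$ everywhere, and that $T^kg(z)=\mu^kg(z)\ge c\mu^k$ for $|z|\le1$. Moreover,
\begin{equation}\label{E:trunc}
g(z)\,\mathbf 1\{|z|>b\}\le Ce^{-s_0b/2}\psi(z).
\end{equation}
For a large fixed $b\ge1$, it follows that $\Pr_{2^kz}(|X_{2^k-1}|\le b)$ is at most $C2^{-k\gamma}$ for all $z$, and at least $c2^{-k\gamma}$ for $|z|\le1$. Scaling and monotonicity in $u$ give (a) for $u\le t$. Comparison with \eqref{E:gamma} shows that $d\ge\max_j\delta_j>0$, so the upper bound is trivial for $u>t$. Part (a) characterises $d$, which therefore depends only on $(\delta,R)$.

\paragraph{Part (b)} For one component and $0<v\le1$, the Poisson Laplace transform gives
\[
\E[e^{-Y_t}\mid\F_{t-1}]\le e^{-\lambda_t/2},\qquad
\E[e^{-v\lambda_{t+l}}\mid\F_{t-1}]\le e^{-v\phi_l\lambda_t/4}.
\]
By aperiodicity, we can choose $L$ such that, for every $j$ and $k\le p_j$, the integer $L-k$ is a sum of lags with $\phi_l^j>0$. Iterating along these lags and using $\lambda_{t+k}^j\ge\xi_t^j(k)$, we get $\E[e^{-Y_{t+L}^j}\mid\F_t]\le e^{-c\xi_t^j(k)}$. Choosing the largest coordinate of $\xi_t$ shows that, for a fixed large $i$,
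\[
\Pr(|Y_{t+L}|\le b\mid\F_t)\le e^{b-c|Z_t|}\le e^b\psi_i(\zeta_t).
\]
The claim is trivial for bounded $N$. Otherwise, let $k\ge i$ be maximal with $2^k\le\min(n-L,1/(8\eps))$. Apply \eqref{E:upper} to the $2^k-2^i$ steps ending at time $n-L$. This gives $\Pr(|Y_n|\le b)\le C\mu^k\le CN^{-\gamma}$.

\paragraph{Part (c)} We first show that, for $\eps=0$ and each $A$, there are $b_0,c,n_0$ such that
\begin{equation}\label{E:lower}
\Pr(|Z_n|\le b_0)\ge cn^{-\gamma}\qquad\text{if }n\ge n_0\text{ and }|Z_0|\le An.
\end{equation}
Let $2^k\le n<2^{k+1}$. By \eqref{E:mean}, there is a ball, depending only on $A$, that contains $Z_t/2^k$ with probability at least $1/2$ for each $t\le n$. Fix $i$ so large that $C_2\mu^{-1}\sum_{l\ge i}\tau_l$ is less than half the infimum of $g$ on this ball, and put $n_0=2^i$.

Condition at time $n-2^k+2^i$. Since $g\ge0$, \eqref{E:two} gives $\E g_i(\zeta_n)\ge c\mu^{k-i}$, while \eqref{E:upper} gives $\E\psi_i(\zeta_n)\le C_2\mu^{k-i}$. By \eqref{E:trunc}, the event $\{|Z_n|>b_0\}$ contributes at most half of this lower bound once $b_0$ is large. As $g$ is bounded, \eqref{E:lower} follows.

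For general $\eps$, put $N'=\lfloor N\rfloor-1$. By \eqref{E:mean}, $|Z_{n-1-N'}|\le A'N'$ with probability at least $1/2$, where $A'$ depends only on $A$. From that time on, monotonicity bounds the process above by the one with $\eps=0$ started at the same state. Thus \eqref{E:lower}, with $A'$ in place of $A$, gives $\Pr(|Z_{n-1}|\le b_0)\ge cN^{-\gamma}$.

On this event $\lambda_n$ lies in a fixed compact subset of $(0,\infty)^K$. So $\Pr(|Y_n|\le b\mid\F_{n-1})\ge1/2$ for large $b$. Under full support, $\Pr(Y_n=y\mid\F_{n-1})$ is a positive continuous function of $\lambda_n$, and so is bounded below there.

\paragraph{Part (d)} For a stationary solution, apply \eqref{E:mean} conditionally on $\zeta_0$, truncate, and let $t\to\infty$. This gives $\E|Z_0|\le C/\eps$. Now take $n\ge1/\eps$ and average (b) and (c) over the initial state.\qed

\section{Proofs of Theorem~\ref{T:rec} and Corollary~\ref{C:Feller}}\label{A:rec}

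\begin{proof}[Proof of Theorem~\ref{T:rec}]
If $d>2$, apply the Borel--Cantelli lemma to Theorem~\ref{T:main}(b), for each $b$.

Let $d\le2$, and put $B=\{\zeta:|Z|\le b_0\}$, with $b_0$ from \eqref{E:lower} for $A=1$. From every initial state, the expected number of visits to $B$ is infinite. Suppose that, from some state, there is a positive probability of only finitely many visits. By the Markov property, there is then a state $(\xi^*,J^*)$ from which $B$ is avoided forever with probability $q>0$. By monotonicity, the probability is at least $q$ from every $(\xi,J^*)$ with $\xi\ge\xi^*$.

Start from $\xi_0=0$ and any $J_0$. By Theorem~\ref{T:approx}, each $Y_t^j$ tends to infinity in probability, and hence so does each $\lambda_t^j$. Since $\phi_{p_j}^j>0$, every coordinate of $\xi_t$ does too. By irreducibility, there is an $L$ such that $J$ visits $J^*$ during $[t,t+L]$ with probability at least $c$, for every $t$ and $J_0$. Fix $t$ so large that $\xi_s\ge\xi^*$ throughout $[t,t+L]$ with probability at least $1-c/2$. By monotonicity, this holds for every $\xi_0$.

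Consequently, from any state, there is probability at least $cq/2$ of no visit to $B$ after time $t+L$. The number of visits then has a geometric tail, which is a contradiction. So $B$ is visited infinitely often almost surely. The conditional Borel--Cantelli lemma and the last paragraph of the proof of Theorem~\ref{T:main}(c) complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:Feller}]
Let $O_u=\int_1^3\mathbf 1\{|X_t|\le u\}\,dt$ for $0<u<1$, and recall that $\gamma=d/2$.

Suppose that $\gamma<1$. By scaling we may assume $|X_0|\le1$. Theorem~\ref{T:main}(a) and the Markov property give
\[
\E O_u\ge cu^\gamma,\qquad \E O_u^2\le Cu^\gamma\int_0^2(u/t)^\gamma\,dt\le Cu^{2\gamma}.
\]
Hence $\Pr(O_u>0)\ge c$. Letting $u\to0$ shows that the origin is visited during $[1,3]$ with positive probability.

Suppose that $\gamma\ge1$, and let $q$ be the probability of a visit during $[1,2]$, from any given starting point. The strong Markov property gives
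\[
Cu^\gamma\ge\E O_u\ge cq\int_u^1(u/t)^\gamma\,dt.
\]
Letting $u\to0$ forces $q=0$. Scaling extends this to all positive times.
\end{proof}

\section{Proofs of the results on the effective dimension}\label{A:dim}

\begin{proof}[Proof of Lemma~\ref{L:test}]
Euler's identity $\sum_jz_j\partial_jH=1$ and the Cauchy--Schwarz inequality give $\Gamma(H)\ge2\Lambda_-/|z|$. By homogeneity, $\Gamma(H)\asymp1/|z|\asymp e^{-H}$. Let $k_-$ and $k_+$ be the infimum and supremum in the statement, which are finite.

Start $X$ at zero, and let $f$ be smooth with $f'$ compactly supported. By scaling, $H(X_t)$ has the law of $H(X_1)+\log t$. Differentiating $\E f(H(X_t))$ at $t=1$ therefore gives
\begin{equation}\label{E:identity}
\E f'(H)=\E\bigl[f'(H)\,\Gen H+f''(H)\,\Gamma(H)\bigr],
\end{equation}
with all functions evaluated at $X_1$. Define the locally finite measure $\Pi(dh)=\E[\Gamma(H);H\in dh]$. Then
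\[
\Pr(H\in dh)=q(h)\Pi(dh),\qquad \E[\Gen H;H\in dh]=k(h)\Pi(dh),
\]
where $q(h)\asymp e^h$ and $k_-\le k(h)\le k_+$. Equation~\eqref{E:identity} says that $\Pi'=(k-q)\Pi$ in the sense of distributions. So $\Pi$ has a density proportional to $\exp\int_0^h(k-q)$. For $h\le0$, this density lies between $ce^{k_+h}$ and $Ce^{k_-h}$.

It follows that $\Pr(H\le h)\ge ce^{(1+k_+)h}$ for $h\le0$. If $1+k_->0$, we also have $\Pr(H\le h)\le Ce^{(1+k_-)h}$. By Theorem~\ref{T:main}(a), $\Pr(H\le h)\asymp e^{dh/2}$ as $h\to-\infty$, and $d>0$. Both inequalities follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:dim}]
(a) The first bound was obtained in Appendix~\ref{A:main}. For $H=\log|z|$, we have $\Gen H/\Gamma(H)=|\delta|/(2S)-1$, where $S=\sum_{i,j}r_{ij}\sqrt{z_iz_j}/|z|$ lies in $[\Lambda_-,\Lambda_+]$. Apply Lemma~\ref{L:test}.

(b) Monotonicity in $\delta$ follows from comparison of solutions and Theorem~\ref{T:main}(a). For $R$, use the model $\lambda_t^j=\delta_j/4+Y_{t-1}^j$ with a Gaussian copula, so that $\Pr(Y_n=0)\asymp n^{-d/2}$. The indicator of $\{Y_n=0\}$ is a product, over $j$, of non-negative non-increasing functions of $(G_1^j,\dots,G_n^j)$. After smoothing each factor, the mixed second derivatives involving two different series are non-negative. By Slepian's Gaussian interpolation argument, $\Pr(Y_n=0)$ is therefore non-decreasing in the entries of $R$.

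(c) If $\delta_j=1$ and $X_0=0$, then $X_t^j=(W_t^j-\min_{s\le t}W_s^j)^2$, by It\^o's formula and pathwise uniqueness. Reversing time and scaling give $\Pr_0(\max_jX_1^j\le1/t)=\Pr(\tau\ge t)$. Apply Theorem~\ref{T:main}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:biv}]
Write $v=z_1/|z|=\sin^2\theta$. For $H=\log|z|+\Psi(v)$, direct differentiation gives $|z|\Gen H=V_0+V_1\Psi'+V_2\Psi''$, where
\begin{gather*}
V_0=\delta_1+\delta_2-2-2r\sin2\theta,\qquad V_2=2v(1-v)D(\theta),\\
V_1=\delta_1(1-v)-\delta_2v+2r(2v-1)\sin2\theta.
\end{gather*}
In the variable $\theta$, the operator $V_2\partial_v^2+V_1\partial_v$ becomes $\frac12D\,\partial_\theta^2+\frac12B\,\partial_\theta$, with
\[
B=(\delta_1-1)\cot\theta-(\delta_2-1)\tan\theta-2r\cos2\theta.
\]
Logarithmic differentiation of $\varpi$ shows that $(D\varpi)'=B\varpi$. Let $\varrho(v)\,dv$ be the probability measure proportional to $\varpi(\theta)\,d\theta$. Then $(V_2\varrho)'=V_1\varrho$, and $\bar V=\int_0^1V_0\varrho\,dv$ has the sign of $I(r)$. Define
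\[
\chi(v)=\frac1{V_2(v)\varrho(v)}\int_0^v(\bar V-V_0)\varrho.
\]
This function is smooth on $(0,1)$ and solves $V_0+V_1\chi+V_2\chi'=\bar V$.

Near zero, $\varrho$ is asymptotic to a multiple of $v^{\delta_1/2-1}$. So $\chi(v)\to(\bar V-V_0(0))/V_1(0)$, and consequently $V_2\chi'\to0$. The corresponding statements hold at $v=1$, because $(\bar V-V_0)\varrho$ integrates to zero.

For small $u>0$, put $v_u=u+(1-2u)v$, and choose $\Psi$ with $\Psi'(v)=\chi(v_u)$. This $\Psi$ is smooth on $[0,1]$. As $u\to0$, $\Psi'\to\chi$ uniformly. The ratio $V_2(v)/V_2(v_u)$ is bounded and tends to one locally uniformly on $(0,1)$. Since $V_2\chi'$ is continuous and vanishes at both ends, $V_2\Psi''\to V_2\chi'$ uniformly as well.

Thus $|z|\Gen H\to\bar V$ uniformly. Meanwhile $|z|\Gamma(H)$ stays between two positive constants, because $\Psi'$ stays bounded. By Lemma~\ref{L:test}, $d/2-1$ is positive, zero or negative together with $\bar V$.
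\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:phase}]
The function $I$ is real analytic on $(-1,1)$. The value $I(0)$ has the sign of $\delta_1+\delta_2-2$, and if this is zero then $I(r)$ has the sign of $-r$. So $I$ is not identically zero. By Theorems~\ref{T:dim}(b) and~\ref{T:biv}, its zero set is an interval, and hence contains at most one point. The set $\{r:d\le2\}=\{r:I(r)\le0\}$ is closed in $(-1,1)$, and it contains every larger $r$ along with each of its points.

If $\max(\delta_1,\delta_2)\ge2$, then $d\ge2$ for all $r$. Equality at one point would imply equality on an interval, so $d>2$ throughout.

Now let $\delta_1=\delta_2=\delta_0$, and substitute $\sigma=\sin2\theta$. Then $\bar V=2\delta_0-2-2r\E\sigma$, where $\sigma$ has density proportional to
\[
\sigma^{\delta_0-1}(1-r\sigma)^{1-\delta_0}(1-\sigma^2)^{-1/2},\qquad0<\sigma<1.
\]
If $3/2\le\delta_0<2$, this law concentrates at $\sigma=1$ as $r\to1$, so $\bar V\to2\delta_0-4<0$. By monotonicity in $\delta$, the recurrent set is non-empty whenever $\delta_1,\delta_2<2$. This establishes the threshold $r^*<1$. Its sign follows from the first paragraph.

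As $r\to-1$, the density tends to a multiple of
\[
\Bigl(\frac\sigma{1+\sigma}\Bigr)^{\delta_0-1/2}\{\sigma(1-\sigma)\}^{-1/2}.
\]
Its mean increases with $\delta_0$ and equals $1/2$ at $\delta_0=1/2$. The limit $2\delta_0-2+2\E\sigma$ of $\bar V$ therefore has the sign of $\delta_0-1/2$. Hence $r^*>-1$ for $\delta_0>1/2$, and $r^*=-1$ for $\delta_0<1/2$. Continuity of $I(r)$ in $\delta_0$ gives $r^*=-1$ at $\delta_0=1/2$ as well.
\end{proof}

\end{document}
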